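\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}_N}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Convergence of neural projected dynamics]{Convergence of unregularized neural projected schemes for regular Wasserstein gradient flows on the $d$-dimensional torus}
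\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a priori convergence of neural projected schemes for Wasserstein gradient flows on the torus in any dimension. The Lagrangian map is a two-layer network of translated activations with nonnegative weights. All weights and biases follow the natural gradient flow, continued through singularities of the metric tensor by Onsager's principle. The metric is not regularized, and nothing is assumed about its conditioning or about the projection residual. We treat smooth positive solutions of Fokker--Planck, porous medium and Keller--Segel type equations on a finite time interval. For analytic data, suitable activations with Fourier decay $e^{-c|k|^\alpha}$, $2/3<\alpha\le1$, and large enough equal initial weights, an initial error $\eps$ remains $\eps^{1-o(1)}$. With $N$ neurons per component, the error is $\exp(-cN^{\alpha/d})$ for biases started on a grid and $N^{-1/2+o(1)}$ for random biases. The same bound holds for a proximal scheme that needs no global optimization. For gradient networks with the exact Wasserstein information matrix, we allow smooth data and activations of finite smoothness, and we obtain the optimal algebraic rate. The proofs rest on a reweighting of the neurons, which bounds the projection residual by the current error.
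\end{abstract}
\maketitle

\section{Introduction}
Many models of diffusion and aggregation are gradient flows of a free energy in the Wasserstein space \cite{AGS,Otto}. One way to compute them is to write the density as the pushforward of a reference density by a neural network, and to move the parameters $\theta$ by the natural gradient flow \cite{Amari}
\begin{equation}\label{eq:ngf}
\dot\theta=-G(\theta)^{\dagger}\nabla_\theta F(\theta).
\end{equation}
Here $F$ is the free energy and $G$ is the pullback of a metric on maps or on densities. This neural projected scheme conserves mass, preserves positivity and dissipates $F$.

Zuo, Zhao, Liu, Osher and Li \cite{ZZLOL} began its numerical analysis for two-layer networks $\frac1N\sum_i a_i\sigma(z-b_i)$. For ReLU activations in one dimension, they computed $G$ and estimated the truncation error in terms of the gaps between the biases. They asked how well the projected dynamics approximate the gradient flow, and what can be said in higher dimensions. The obstacle is that the biases are unknowns of the scheme. They may collide, cluster or leave a region empty. Then $G$ becomes singular, and a truncation error that was small at time zero need not stay small. So we ask: \emph{does the scheme itself keep its tangent space rich enough to converge?}

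We answer this question for periodic problems in every dimension. The results concern a smooth positive solution on a finite interval $[0,T]$, and networks of translated activations with nonnegative weights. As long as $G$ is invertible, the sign condition holds automatically and the scheme is exactly \eqref{eq:ngf}. We construct continuations through the singularities of $G$, and the estimates hold for all of them.
\begin{itemize}
\item Theorem \ref{thm:main} treats the $L^2$ mapping metric of \cite{ZZLOL}, for analytic flows and activations with Fourier decay $e^{-c|k|^\alpha}$, $2/3<\alpha\le1$ (Assumption \ref{as:A}). If the initial network is $\eps$-close to a sufficiently high lift of the identity, the errors of the map in $C^1$ and of the density in $L^\infty$ are at most $\eps^{1-o(1)}$. It suffices to start with large enough equal weights. Biases on a grid then give the rate $\exp(-cN^{\alpha/d})$, and independent uniform biases give $N^{-1/2+o(1)}$ (Corollary \ref{cor:rates}).
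\item Theorem \ref{thm:prox} proves the same bound for a proximal scheme with any step size $\tau\le\eps$. Each step only has to match the value of a convex problem in the weights.
\item Theorem \ref{thm:brenier} treats gradient networks with a fixed, large enough total weight and the exact Wasserstein information matrix \cite{ChenLi}. The solution need only be smooth, and $|\hat\sigma(k)|\asymp(1+|k|)^{-m}$ with $m>d+4$. The $H^1$ error is at most a constant times its initial value. The resulting rate $N^{-(m-2)/d}$ is optimal for this class of networks.
\end{itemize}
The constants depend on $d$, $T$ and the solution. The ReLU activation is not covered.

The main idea is the following. Write the network as $\id+\sigma*\nu$, where $\nu$ is the atomic measure of the neurons, and write the exact map as $X=\id+\sigma*\mu$. On the torus we may add to $X$ a constant in $2\pi\Z^d$, and this makes $\mu$ positive. Multiplying each weight by the value of $\dot\mu/\mu$ at its bias gives a tangent vector $w$ of the network, and
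\begin{equation}\label{eq:idea}
w-\dot X=\sigma*\Big(\frac{\dot\mu}{\mu}\,(\nu-\mu)\Big).
\end{equation}
The right side is bounded by a constant times the current error $\sigma*(\nu-\mu)$, wherever the biases are. The projection residual thus enters Gronwall's inequality as a linear term. A second difficulty arises for $d\ge2$: the energy controls only the divergence of the error, so the stability estimate loses a derivative. The decay of $\hat\sigma$ and the sign of the weights turn this loss into a logarithm.

The closest earlier error bounds contain the projection residual, or a similar quantity, as an input. This is so for parameterized Wasserstein gradient flows \cite{LLZZ,JLWYZ}, for regularized parametric dynamics \cite{FLLN}, and for the recent score-based scheme \cite{ZhouLi}. Recent analyses of variational neural schemes assume a nondegenerate Jacobian and an accurate single step \cite{ZWY}, or successful approximation and training \cite{LiLiu}. In neural Galerkin methods \cite{BPV}, the degeneration of the tangent space is a recognized obstacle \cite{ZCVP}. It is also familiar from moving finite elements \cite{MM,Dupont,Xu}. We know of no earlier a priori convergence theorem for \eqref{eq:ngf} in dimension $d\ge2$ with trained hidden parameters and an unregularized metric.

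Several tools are borrowed. Relative energy estimates go back to Dafermos \cite{Daf}, and were applied to Lagrangian schemes in \cite{GMN}. Multiplying weights by smooth factors is classical in particle methods \cite{Rav} and appears in the training of networks \cite{Chizat}. Network errors are treated as weak norms of measures in, for example, \cite{CCCF}. A frequency-dependent weight in the energy is a standard device for weakly hyperbolic equations \cite{CJS}. The new step is the use of \eqref{eq:idea} to close the error estimate for the projected dynamics.

Section \ref{sec2} studies the energy in Lagrangian coordinates. Section \ref{sec3} defines the schemes and constructs solutions. Section \ref{sec4} proves the error estimates, and Section \ref{sec5} applies them to concrete equations, activations and initializations.

\section{Wasserstein gradient flows in Lagrangian coordinates}\label{sec2}
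\subsection{The equations}
Let $\T=\R^d/2\pi\Z^d$, with Lebesgue measure normalized to mass one. For $k\in\Z^d$ let $|k|=\sum_j|k_j|$. We consider
\begin{equation}\label{eq:pde}
\partial_tp+\dv(pv)=0,\qquad v=-\nabla\Psi,\qquad \Psi=U'(p)+V+W*p,
\end{equation}
the Wasserstein gradient flow of $\mathcal F(p)=\int\big(U(p)+Vp+\frac12(W*p)p\big)$. The following assumption is in force throughout.

\begin{assumption}\label{as:pde}
We have $U\in C^\infty(0,\infty)$, $U''>0$ and $V\in C^\infty(\T)$. The kernel $W$ is even and smooth away from $0$. For some $0\le\gamma<d$ it satisfies $|D^jW(x)|\le C_j|x|^{-\gamma-j}$ for all $j\ge0$, and $|\hat W(k)|\le C/(1+|k|)$. The solution $p$ is a smooth, strictly positive probability density on $[0,T]\times\T$.
\end{assumption}

The reference density is $p_0$. We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of $L^2(p_0)$, and $\|\cdot\|_1$ for the $H^1$ norm. The constants $c,C>0$ may depend on $d,T,U,V,W,p$ and the activation, but never on the width $N$.

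\subsection{The energy of a map}
Let $\cO$ be the set of maps $f=\id+g$ with $g\in C^1(\T;\R^d)$ and $\det Df>0$. Such a map induces a covering of $\T$ of degree one, hence a diffeomorphism. Put
\[
F(f)=\mathcal F(f_\#p_0)=\int U\Big(\frac{p_0}{\det Df}\Big)\det Df+\int V(f)p_0+\frac12\iint W\big(f(z)-f(z')\big)p_0(z)p_0(z').
\]
Adding a constant in $2\pi\Z^d$ to $f$ changes neither $f_\#p_0$ nor $F$.

In this section $X_t\in\cO$ is any family of maps, smooth in $(t,z)$, with $(X_t)_\#p_0=p_t$. We set $Y_t=v_t\circ X_t$.

\begin{lemma}[Derivatives of the energy]\label{lem:tame}
The functional $F$ is smooth on $\cO$ for the $C^1$ norm. There is $\delta_0>0$ such that $\|f-X_t\|_{C^1}\le\delta_0$ implies $f\in\cO$ and
\[
|d^jF(f)[g_1,\dots,g_j]|\le C\|g_1\|_1\|g_2\|_1\prod_{i\ge3}\|g_i\|_{C^1},\qquad j=2,3,4.
\]
\end{lemma}
\begin{proof}
The first two terms of $F$ are integrals of smooth functions of $(z,f,Df)$, so the claims are clear for them. In the third term, $f$ is bi-Lipschitz on $\T$, locally uniformly in $\cO$. The $j$-th derivative of the integrand is therefore bounded by $C|z-z'|^{-\gamma-j}\prod_i|g_i(z)-g_i(z')|$. This is integrable because $\gamma<d$, which gives smoothness. For the estimate, use the Lipschitz bound when $i\ge3$. For $i=1,2$, use Cauchy--Schwarz and $\int|g(z+y)-g(z)|^2dz\le C|y|^2\|g\|_1^2$.
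\end{proof}

For smooth $g$ put $\mm=p_t\,(g\circ X_t^{-1})$ and $q_s=(X_t+sg)_\#p_0$. Differentiating $\int\zeta q_s=\int\zeta(X_t+sg)p_0$ at $s=0$ gives $\partial_sq=-\dv\mm$ and $\int\zeta\,\partial_s^2q=\int D^2\zeta(X_t)[g,g]\,p_0$. Hence $dF(X_t)[g]=-\ip{Y_t}{g}$, and the Hessian $Q_t=d^2F(X_t)$ is
\begin{equation}\label{eq:hess}
Q_t(g,g)=\|L_tg\|^2+\int(W*\dv\mm)\dv\mm+\int D^2\Psi_t(X_t)[g,g]\,p_0.
\end{equation}
Here $\|L_tg\|^2=\int U''(p_t)(\dv\mm)^2$, where
\begin{equation}\label{eq:L}
L_tg=\big(p_tU''(p_t)\big)^{1/2}(X_t)\,\Big[\operatorname{tr}\big(Dg\,DX_t^{-1}\big)+\nabla\log p_t(X_t)\cdot g\Big].
\end{equation}
These formulas extend to $g\in C^1$ by density.

\subsection{The relative energy}
Define
\begin{align*}
H_t(g)&=F(X_t+g)-F(X_t)-dF(X_t)[g],\\
R_t(g,h)&=\frac{d}{ds}\Big|_{s=0}H_{t+s}(g+sh)=\big(dF(X_t+g)-dF(X_t)\big)[\dot X_t+h]-Q_t(\dot X_t,g).
\end{align*}

\begin{lemma}[Relative energy bounds]\label{lem:rel}
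If $\|g\|_{C^1}\le\delta_0$ and $h\in C^1$, then $|H_t(g)|\le C\|g\|_1^2$ and
\begin{align}
H_t(g)&\ge\tfrac14\|L_tg\|^2-C\|g\|^2-C\|g\|_{C^1}\|g\|_1^2,\label{eq:Hlow}\\
|R_t(g,h)|&\le C\big(\|L_tg\|+\|g\|+\|g\|_{C^1}\|g\|_1\big)\big(\|g\|_1+\|h\|_1\big).\label{eq:R}
\end{align}
\end{lemma}
\begin{proof}
The bound on $\hat W$ gives $|\int(W*\dv\mm)\dv\mm'|\le C\|\dv\mm\|\|\mm'\|$ for any field $\mm'$. Also $\|\dv\mm\|\le C\|L_tg\|$, $\|\mm\|\le C\|g\|$ and, for fixed $g$, $\|\partial_t\mm\|\le C\|g\|_1$. The operator $L_t$ has order one and smooth coefficients. So \eqref{eq:hess} and Young's inequality yield
\begin{gather}
Q_t(g,g)\ge\tfrac12\|L_tg\|^2-C\|g\|^2,\label{eq:garding}\\
|Q_t(g,h)|+|\partial_tQ_t(g,g)|\le C\big(\|L_tg\|+\|g\|\big)\big(\|g\|_1+\|h\|_1\big).\notag
\end{gather}
Note that $\partial_tQ_t(g,g)=d^3F(X_t)[g,g,\dot X_t]$. By Taylor's formula and Lemma \ref{lem:tame}, $|H_t(g)|\le C\|g\|_1^2$ and
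\begin{align*}
H_t(g)&=\tfrac12Q_t(g,g)+O\big(\|g\|_{C^1}\|g\|_1^2\big),\\
R_t(g,h)&=Q_t(g,h)+\tfrac12\partial_tQ_t(g,g)+O\big(\|g\|_{C^1}\|g\|_1(\|g\|_1+\|h\|_1)\big).
\end{align*}
The lemma follows.
\end{proof}

\section{Neural projected flows and their algorithms}\label{sec3}
\subsection{Neural mapping models and metrics}
Let the activation $\sigma\in C^4(\T)$ be real, with $\hat\sigma(0)=1$ and $\hat\sigma(k)\ne0$ for all $k$. We describe a network by its measure of neurons $\nu$ and write $f_\nu=\id+K\nu$. There are two models.

\begin{definition}[Model A: mapping metric]
Each component is a two-layer network,
\[
f^j(z)=z^j+\frac1N\sum_{i=1}^Na_i^j\sigma(z-b_i^j),\qquad \nu^j=\frac1N\sum_{i=1}^Na_i^j\delta_{b_i^j},\qquad j=1,\dots,d.
\]
Thus $K\nu=\sigma*\nu$. The set $\cM$ consists of all $d$-tuples of nonnegative measures with at most $N$ atoms each. We put $P_f=I$.
\end{definition}

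\begin{definition}[Model B: Wasserstein information metric]
Fix $\bar a>0$. The set $\cM$ consists of the nonnegative measures $\nu=\frac1N\sum_ia_i\delta_{b_i}$ of mass $\bar a$, and $K\nu=\nabla\sigma*\nu$. For $f\in\cO$, let $P_f$ be the orthogonal projection of $L^2(p_0)$ onto the closure of
\[
\{(\nabla\zeta)\circ f:\zeta\in C^1(\T)\}=\{Df^{-\mathsf T}\nabla\chi:\chi\in C^1(\T)\}.
\]
\end{definition}

In both models $\theta=(a,b)$ and $G(\theta)_{ij}=\ip{P_f\partial_{\theta_i}f}{P_f\partial_{\theta_j}f}$. In Model B the weights range over the affine space $\sum_ia_i=N\bar a$. The matrix $G$ is the neural mapping metric of \cite{ZZLOL} in Model A, and the pullback of Otto's metric in Model B. We record three facts.

First, each set $\{\nu\in\cM:\|f_\nu-\id\|\le C\}$ is weakly compact. Indeed the mass is fixed in Model B, and in Model A it equals $\int(f^j-z^j)$. On such a set the map $\nu\mapsto f_\nu$ is injective and continuous into $C^1$. So the weak, $L^2$ and $C^1$ topologies agree there.

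Second, $P_f$ depends smoothly on $f\in\cO$ in operator norm. In Model B it projects onto the image of a fixed closed subspace under the invertible multiplier $Df^{-\mathsf T}$.

Third, in Model B the matrix $Df=I+D^2\sigma*\nu$ is symmetric, and it is positive definite at a minimum of $\sigma*\nu$. If $f\in\cO$, it is therefore positive definite everywhere. For a gradient field $g$, pairing $P_fg$ with $Df^{-\mathsf T}g$ gives
\begin{equation}\label{eq:coer}
\|P_fg\|\ge c\|g\|,
\end{equation}
uniformly on compact sets of such $f$. In Model A this is trivial for all $g$.

\subsection{Neural mapping dynamics through singularities}
Let $\varphi$ and $\xi$ be continuous scalar and vector fields on $\T$, one pair per component in Model A. Deform the network by
\begin{equation}\label{eq:deform}
a_i\mapsto a_i\big(1+s\varphi(b_i)\big),\qquad b_i\mapsto b_i+s\xi(b_i),
\end{equation}
and in Model B rescale the weights to keep the mass $\bar a$. Let $w(\nu;\varphi,\xi)$ be the derivative of the map at $s=0$. It equals $K(\varphi\nu-\dv(\xi\nu))$ in Model A. In Model B, $\varphi$ is replaced by $\varphi-\bar a^{-1}\int\varphi\,d\nu$ in this formula.

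The velocity in \eqref{eq:ngf} minimizes the Rayleighian $\vartheta\mapsto\nabla_\theta F\cdot\vartheta+\frac12\vartheta^{\mathsf T}G\vartheta$. This form of Onsager's principle still makes sense when $G$ is singular.

\begin{definition}[Neural projected flow]\label{def:sol}
A \emph{solution} on $[0,T]$ is a weakly continuous curve $\nu_t\in\cM$ such that $f_t=f_{\nu_t}\in\cO$, $f-\id\in H^1(0,T;L^2)$, and
\begin{equation}\label{eq:ons}
F(f_t)-F(f_s)+\frac12\int_s^t\|P_f\dot f\|^2\le\int_s^t\Big(dF(f)[w]+\frac12\|P_fw\|^2\Big).
\end{equation}
This must hold for all $0\le s\le t\le T$ and all $w_t=w(\nu_t;\varphi_t,\xi_t)$ with $\varphi,\xi$ continuous on $[0,T]\times\T$.
\end{definition}

\begin{proposition}[Agreement with the natural gradient flow]\label{prop:agree}
Consider parameters for which $f\in\cO$.
\begin{enumerate}
\item[(i)] $G$ is invertible if and only if all weights are nonzero and the biases of each component are distinct. In particular, no weight changes sign while $G$ is invertible.
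\item[(ii)] Every $H^1$ curve of parameters with nonnegative weights that satisfies \eqref{eq:ngf} almost everywhere is a solution.
\item[(iii)] If $G$ is invertible initially, every solution coincides with the classical solution of \eqref{eq:ngf} for as long as the latter exists with $G$ invertible.
\end{enumerate}
\end{proposition}
\begin{proof}
By \eqref{eq:coer}, $G\vartheta=0$ if and only if $\vartheta\cdot\partial_\theta f=0$. This derivative is $K$ applied to a finitely supported distribution, and $K$ is injective on such distributions. This proves (i). It also shows that $\nabla_\theta F$ lies in the range of $G$. So $-G^\dagger\nabla_\theta F$ minimizes the Rayleighian, and integrating in time gives (ii).

For (iii), suppose that $G$ is invertible at some time. Nearby elements of $\cM$ have exactly one atom near each bias, so locally $\nu_t=\nu(\theta_t)$ with $\theta$ continuous. Since $\theta\mapsto f$ is an immersion into $L^2$, we have $\theta\in H^1$. Differentiate \eqref{eq:ons} for a countable dense set of time-independent pairs $(\varphi,\xi)$. These fields take arbitrary values at the biases, so $\dot\theta$ minimizes the Rayleighian almost everywhere. Thus $\theta$ solves \eqref{eq:ngf}, whose right side is locally Lipschitz.
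\end{proof}

\begin{proposition}[Existence]\label{prop:exist}
Let $\cK\subset\cM$ be compact, with $f_\nu\in\cO$ for all $\nu\in\cK$. There is $t_*>0$ such that every point of $\cK$ is the initial value of a solution on $[0,t_*]$.
\end{proposition}
\begin{proof}
In this proof only, constants may depend on $\cK$ and $N$. Let $\cK'\subset\cM$ consist of the networks within $L^2$ distance $\delta$ of $\cK$. It is compact, and for small $\delta$ its maps lie in $\cO$. Given $\nu_0\in\cK$ and $\tau>0$, let $\nu_{k+1}$ minimize
\[
F(f_\nu)+\frac1{2\tau}\|P_{f_k}(f_\nu-f_k)\|^2
\]
over $\cK'$. Comparison with $\nu_k$ and \eqref{eq:coer} give $\sum_k\|f_{k+1}-f_k\|^2\le C\tau$. Hence $\|f_k-f_0\|\le C\sqrt{k\tau}\le\delta/2$ for $k\tau\le2t_*$, where $t_*$ depends only on $\cK$.

For these $k$ and small $\tau$, the deformation \eqref{eq:deform} of $\nu_k$ by $(\varphi_{k\tau},\xi_{k\tau})$ with $s=\tau$ lies in $\cK'$. Its map is $f_k+\tau w_k+O(\tau^2)$ in $C^1$. Using it as a competitor gives
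\[
F(f_{k+1})-F(f_k)+\frac1{2\tau}\|P_{f_k}(f_{k+1}-f_k)\|^2\le\tau\Big(dF(f_k)[w_k]+\frac12\|P_{f_k}w_k\|^2\Big)+O(\tau^2).
\]
Along a sequence $\tau\to0$, the piecewise linear interpolants converge weakly in $H^1(0,t_*;L^2)$. By the Arzel\`a--Ascoli theorem, the piecewise constant interpolants converge uniformly in time in the compact set $\cK'$. Now sum over $k$. The dissipation is lower semicontinuous because $P_f$ is norm continuous, and all other terms converge. The limit satisfies \eqref{eq:ons}.
\end{proof}

A concatenation of solutions is a solution. So existence on $[0,T]$ follows once all solutions are known to stay in a compact set $\cK$ as above.

\subsection{Algorithm}\label{sec:alg}
For Model A we also consider a proximal scheme with step size $\tau$ and tolerance $\eps$. Given $\nu_k$, put
\[
J_k(f)=F(f)+\frac{\|f-f_k\|^2}{2\tau},\qquad \cC_k=\{\nu\in\cM: f_\nu\in\cO,\ \|f_\nu-f_k\|\le\tau^{1/3}\}.
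\]
Let $\cC_k^0$ be the set of $\nu\in\cC_k$ whose atoms are among those of $\nu_k$, component by component. The next iterate is \emph{any} $\nu_{k+1}\in\cC_k$ with
\begin{equation}\label{eq:prox}
J_k(f_{k+1})\le\inf_{\nu\in\cC_k^0}J_k(f_\nu)+\tau\eps^2.
\end{equation}
For instance, one may optimize the weights and then apply any descent method to all parameters within $\cC_k$.

\section{Numerical analysis of the neural projected flows}\label{sec4}
\subsection{A comparison inequality}
\begin{lemma}\label{lem:comp}
Let $f$ be a solution in either model, let $w$ be as in Definition \ref{def:sol}, and let $X$ be as in Section \ref{sec2}. Put $e=f-X$, $h=w-\dot X$ and $u=\dot f-w$. Then
\begin{equation}\label{eq:comp}
H_t(e_t)-H_0(e_0)\le\int_0^t\Big(-\frac12\|P_fu\|^2+\ip{Y-P_fw}{u}+R(e,h)\Big).
\end{equation}
\end{lemma}
\begin{proof}
We have $H_t(e_t)=F(f_t)-F(X_t)+\ip{Y_t}{e_t}$. The sum of the last two terms is absolutely continuous, with derivative $\ip{Y}{\dot f}-Q(\dot X,e)$. Bound the increment of $F(f)$ by \eqref{eq:ons}, and insert
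\begin{align*}
dF(f)[w]-Q(\dot X,e)&=R(e,h)-\ip{Y}{w},\\
\tfrac12\|P_fw\|^2-\tfrac12\|P_f\dot f\|^2&=-\tfrac12\|P_fu\|^2-\ip{P_fw}{u}.\qedhere
\end{align*}
\end{proof}

\subsection{Reweighting of the neurons}
In Sections 4.2--4.4 we work in Model A, and $X$ is the flow of $v$ with $X_0=\id$. Thus $\dot X=Y$. Let $A_r$ be the Banach algebra with norm $\|\varphi\|_{A_r}=\sum_k|\hat\varphi(k)|e^{r|k|}$. Products and quotients of $d$-tuples are taken componentwise.

\begin{assumption}\label{as:A}
For some $\alpha\in(2/3,1]$ and $c_0,r>0$, and all $k,l\in\Z^d$,
\begin{equation}\label{eq:sigma}
|\hat\sigma(k)|\le Ce^{-c_0|k|^\alpha},\qquad |\hat\sigma(k+l)|\le Ce^{r|l|}|\hat\sigma(k)|.
\end{equation}
Moreover $X-\id\in C^1([0,T];A_{2r})$.
\end{assumption}

Section \ref{sec5} verifies this assumption for analytic data. Taking $l=-k$ gives $|\hat\sigma(k)|\ge ce^{-r|k|}$. Hence $X_t-\id=\sigma*\mu^0_t$ with $\mu^0\in C^1([0,T];A_r)$. Let
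\[
a_*=1+2\max_{t,j}\|\mu_t^{0,j}\|_{A_r}.
\]
For $\bar a\in2\pi\Z$ with $\bar a\ge a_*$, put $\mathbf 1=(1,\dots,1)$ and
\[
\mu_t=\mu^0_t+\bar a\mathbf 1,\qquad X_t^{\bar a}=\id+\sigma*\mu_t=X_t+\bar a\mathbf 1.
\]
The lift $X^{\bar a}_t$ induces the same map of $\T$ as $X_t$, so the constants of Section \ref{sec2} do not depend on $\bar a$. By the Neumann series,
\begin{equation}\label{eq:mu}
\bar a/2\le\mu^j_t\le3\bar a/2,\qquad \|1/\mu^j_t\|_{A_r}\le2/\bar a\le2.
\end{equation}
For small $\eps>0$ we write
\[
\Lambda=\big(\log(1/\eps)\big)^{1/\alpha},\qquad\beta=\Lambda^{2/3}.
\]
The condition $\alpha>2/3$ says that $\beta=o(\log(1/\eps))$.

\begin{lemma}[Reweighting]\label{lem:rew}
Suppose that $\bar a\le1/\eps$. Let $\nu\in\cM$ and $e=f_\nu-X^{\bar a}_t$, with $\|e\|\le1$. Let $h=\sigma*(\varphi(\nu-\mu_t))$ with $\|\varphi\|_{A_r}\le C$. Then, for every $j\ge0$,
\begin{equation}\label{eq:rew}
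\begin{gathered}
\|h\|\le C\|e\|,\qquad \|e\|_1+\|h\|_1\le C(\Lambda\|e\|+\eps),\\
\|e\|_{C^j}+\|h\|_{C^j}\le C_j(\Lambda^{j+d/2}\|e\|+\eps).
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
We argue for one component and put $\eta=\nu-\mu_t$, so that $e=\sigma*\eta$. By \eqref{eq:sigma},
\[
|\hat h(k)|\le|\hat\sigma(k)|\sum_l|\hat\varphi(l)||\hat\eta(k-l)|\le C\sum_l|\hat\varphi(l)|e^{r|l|}\,|\hat e(k-l)|.
\]
Young's convolution inequality gives the first bound.

Since $\nu\ge0$, its total variation equals $\int\mu_t+\int e\le C/\eps$. So $|\hat e(k)|+|\hat h(k)|\le C\eps^{-1}e^{-c_0|k|^\alpha}$. For $|k|>(4/c_0)^{1/\alpha}\Lambda$, the right side is at most $C\eps e^{-c_0|k|^\alpha/2}$. These frequencies contribute at most $C_j\eps$ to the $C^j$ norms. For the remaining frequencies, use Parseval's identity for the $H^1$ norm and Cauchy--Schwarz for the $C^j$ norm.
\end{proof}

\subsection{Convergence for the mapping metric}
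\begin{theorem}[A priori error estimate]\label{thm:main}
Under Assumptions \ref{as:pde} and \ref{as:A}, there are $\eps_0,C>0$ with the following property. Let $N\ge1$, $0<\eps\le\eps_0$ and $\bar a\in2\pi\Z\cap[a_*,1/\eps]$. Let $\nu_0\in\cM$ satisfy $\|f_{\nu_0}-X_0^{\bar a}\|\le\eps$. Then Model A has a solution on $[0,T]$ starting from $\nu_0$. Every such solution, with $p^N_t=(f_t)_\#p_0$, satisfies
\begin{equation}\label{eq:main}
\|f_t-X_t^{\bar a}\|_{C^1}+\|p^N_t-p_t\|_{L^\infty}+W_2(p^N_t,p_t)\le\eps\exp\Big(C\big(\log(1/\eps)\big)^{\frac{2}{3\alpha}}\Big)
\end{equation}
for all $t\in[0,T]$. The right side is $\eps^{1-o(1)}$ as $\eps\to0$.
\end{theorem}
\begin{proof}
We drop the superscript $\bar a$, and take $\eps_0$ small whenever needed.

\emph{Step 1: the modified energy.} Let $e$ and $h$ be as in Lemma \ref{lem:rew}, with $\|e\|\le2\eps^{3/4}$. By \eqref{eq:rew},
\begin{equation}\label{eq:small}
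\|e\|_{C^1}+\|h\|_{C^1}\le\eps^{2/3}\le\delta_0.
\end{equation}
In particular $f_\nu\in\cO$, $\|e\|_{C^1}\|e\|_1\le C\eps$ and $\|e\|_{C^1}\|e\|_1^2\le C\eps^2$. Define
\[
Z=H_t(e)+\beta\|e\|^2+C_1\eps^2.
\]
Since $\beta\to\infty$ as $\eps\to0$, \eqref{eq:Hlow} shows that for a large fixed $C_1$,
\begin{equation}\label{eq:Z}
Z\ge\tfrac14\|L_te\|^2+\tfrac\beta2\|e\|^2+\eps^2.
\end{equation}
From \eqref{eq:R}, \eqref{eq:rew} and $\Lambda\beta^{-1/2}=\beta$ we obtain
\begin{equation}\label{eq:RZ}
|R_t(e,h)|\le C\big(\|L_te\|+\|e\|+\eps\big)\big(\Lambda\|e\|+\eps\big)\le C\beta Z.
\end{equation}

\emph{Step 2: Gronwall's inequality.} Consider a solution on an interval starting at $0$, put $e_t=f_t-X_t$, and suppose that $\|e_t\|\le\eps^{3/4}$ on $[0,t_1]$. In Lemma \ref{lem:comp} choose $\varphi=\dot\mu/\mu$ and $\xi=0$. By \eqref{eq:mu}, $\|\varphi\|_{A_r}\le C$ uniformly in $t$ and $\bar a$. Since $\dot X=\sigma*(\varphi\mu)$, we have $h=\sigma*(\varphi(\nu-\mu))$, and Lemma \ref{lem:rew} applies.

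Here $P_f=I$, $Y-w=-h$ and $u+h=\dot e$. So the integrand in \eqref{eq:comp} equals
\[
-\tfrac12\|\dot e\|^2+\tfrac12\|h\|^2+R(e,h)\le-\tfrac12\|\dot e\|^2+C\beta Z.
\]
On the other hand,
\[
\frac d{dt}\,\beta\|e\|^2\le\tfrac12\|\dot e\|^2+2\beta^2\|e\|^2\le\tfrac12\|\dot e\|^2+4\beta Z.
\]
Adding these gives $Z(t)\le Z(0)+C\beta\int_0^tZ$. Moreover $Z(0)\le C\Lambda^2\eps^2$, by Lemmas \ref{lem:rel} and \ref{lem:rew}. Every fixed power of $\Lambda$ is at most $e^{C\beta}$. Gronwall's inequality and \eqref{eq:Z} therefore give
\begin{equation}\label{eq:L2}
\|e_t\|\le\eps e^{C\beta}\qquad\text{on }[0,t_1].
\end{equation}

\emph{Step 3: conclusion.} As $\beta=o(\log(1/\eps))$, the right side of \eqref{eq:L2} is less than $\frac12\eps^{3/4}$. By continuity, \eqref{eq:L2} holds on the whole interval of existence. Every solution thus stays in the compact set of networks within distance $\eps^{3/4}$ of some $X_t$. These lie in $\cO$ by \eqref{eq:small}, so Proposition \ref{prop:exist} gives existence on $[0,T]$.

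The $C^1$ bound follows from \eqref{eq:L2} and \eqref{eq:rew}. The identities $p^N_t\circ f_t=p_0/\det Df_t$ and $p_t\circ X_t=p_0/\det DX_t$ give
\begin{equation}\label{eq:dens}
|p^N_t-p_t|\circ f_t\le C\big(|e_t|+|De_t|\big).
\end{equation}
Finally, the coupling $(f_t,X_t)_\#p_0$ shows that $W_2(p^N_t,p_t)\le\|e_t\|$.
\end{proof}

\begin{remark}
The positivity of $\mu$ cannot be dropped from this argument. By the compactness in Section 3.1, an $L^2$ limit of networks with nonnegative weights has the form $\id+\sigma*\mu$ with $\mu\ge0$. The choice of lift provides positivity without changing the equation or the scheme.
\end{remark}

\subsection{Convergence of the proximal scheme}
\begin{theorem}[Discrete error estimate]\label{thm:prox}
Under the hypotheses of Theorem \ref{thm:main}, with $\eps_0$ possibly smaller, let $0<\tau\le\eps$. Then the scheme \eqref{eq:prox} can be continued as long as $k\tau\le T$, and every sequence of iterates satisfies \eqref{eq:main} at the times $t_k=k\tau$. At each step, the minimization over $\cC_k^0$ is a convex problem in the weights.
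\end{theorem}
\begin{proof}
A subscript $k$ on $X,\mu,H,L$ means evaluation at $t_k$. Put $e_k=f_k-X_k$ and define $Z_k$ as above. We show that $\|e_k\|\le\eps^{3/4}$ implies
\begin{equation}\label{eq:step}
\|e_{k+1}\|\le2\eps^{3/4},\qquad Z_{k+1}\le(1+C\beta\tau)Z_k.
\end{equation}
By induction and \eqref{eq:Z}, this gives $\|e_k\|\le\eps e^{C\beta}<\eps^{3/4}$ for all $k$. Then \eqref{eq:main} follows as before.

\emph{Step 1: the size of a step.} Let $f$ be a network with $\|f-f_k\|\le\tau^{1/3}$, and put $g=f-X_k$. Then $\|g\|\le2\eps^{1/3}$. By \eqref{eq:rew}, $\|g\|_{C^1}\le\delta_0$, and $g$ is bounded in every $C^j$. So $f\in\cO$, the set $\cC_k^0$ is compact and convex, and the infimum in \eqref{eq:prox} is attained. The derivation of \eqref{eq:garding} applies at $f$ and gives $d^2F(f)\ge-C\|\cdot\|^2$. Hence $J_k$ is convex on $\cC_k^0$ for small $\tau$. Also
\[
|F(f)-F(X_k)|\le C\|g\|+C\|g\|_1^2\le C\|g\|+C\eps^2.
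\]
Let $D=\|f_{k+1}-f_k\|$. Using the competitor $\nu_k$ in \eqref{eq:prox}, we get $D^2\le C\tau(D+\eps^{3/4})$. So $D\le C\eps^{7/8}$, which proves the first claim in \eqref{eq:step}.

\emph{Step 2: the reweighted competitor.} Let
\[
\varphi=\frac{\mu_{k+1}-\mu_k}{\tau\mu_k},\qquad h=\sigma*\big(\varphi(\nu_k-\mu_k)\big).
\]
Then $\|\varphi\|_{A_r}\le C$. The measure $(1+\tau\varphi)\nu_k=(\mu_{k+1}/\mu_k)\nu_k$ is nonnegative, and its map is $X_{k+1}+e_k+\tau h$. This map is within $C\tau$ of $f_k$, so the measure belongs to $\cC_k^0$.

Put $\rho=(X_{k+1}-X_k)/\tau-\dot X_{k+1}$, so that $\|\rho\|\le C\tau$. Since $dF(X_{k+1})=-\ip{\dot X_{k+1}}{\cdot}$, we have
\[
J_k(X_{k+1}+g)=\text{const}+H_{k+1}(g)+\frac{\|g-e_k\|^2}{2\tau}+\ip{\rho}{g-e_k}.
\]
Write $e_{k+1}=e_k+\tau u$. From \eqref{eq:prox} and $\|h\|\le C\|e_k\|$ we obtain
\[
H_{k+1}(e_{k+1})+\frac\tau4\|u\|^2\le H_{k+1}(e_k+\tau h)+C\tau\big(\|e_k\|^2+\eps^2\big).
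\]

\emph{Step 3: the energy increment.} Let $g_t=e_k+(t-t_k)h$ for $t_k\le t\le t_{k+1}$. By \eqref{eq:small}, $\|g_t-e_k\|_{C^1}\le\eps$ and $\|L_tg_t\|\le\|L_ke_k\|+C\eps$. The argument for \eqref{eq:RZ} then gives
\[
H_{k+1}(e_k+\tau h)-H_k(e_k)=\int_{t_k}^{t_{k+1}}R_t(g_t,h)\,dt\le C\beta\tau Z_k.
\]
Finally $\beta\tau\le1/8$, so
\[
\beta\|e_{k+1}\|^2-\beta\|e_k\|^2=2\beta\tau\ip{e_k}{u}+\beta\tau^2\|u\|^2\le\frac\tau4\|u\|^2+8\beta^2\tau\|e_k\|^2.
\]
Adding the last three displays and using \eqref{eq:Z} proves \eqref{eq:step}.
\end{proof}

The bound is uniform as $\tau\to0$, so approximation errors do not accumulate over the steps.

\subsection{Optimal rates for the Wasserstein information metric}
For gradient networks the operator $L_t$ is elliptic, and no derivative is lost. We now work in Model B and assume that
\begin{equation}\label{eq:sigmaB}
c(1+|k|)^{-m}\le|\hat\sigma(k)|\le C(1+|k|)^{-m},\qquad m>d+4.
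\end{equation}
Let $X_t=\id+\nabla\psi_t$ be the optimal transport map from $p_0$ to $p_t$, with $\int\psi_t=0$. For smooth positive densities on the torus, $\psi_t$ is smooth and $I+D^2\psi_t>0$ \cite{Cordero}. It is smooth in $t$ by the implicit function theorem for the Monge--Amp\`ere equation. Hence $\psi_t=\sigma*\mu^0_t$, with $\mu^0$ smooth and of mean zero. Fix the mass $\bar a>\max|\mu^0|$ and put $\mu=\bar a+\mu^0>0$. Then $X_t=\id+K\mu_t$. In this subsection constants may depend on $\bar a$.

\begin{theorem}[Optimal error estimate]\label{thm:brenier}
Under Assumption \ref{as:pde} and \eqref{eq:sigmaB}, there are $\eps_0,c,C>0$ with the following properties.
\begin{enumerate}
\item[(i)] If $\nu_0\in\cM$ and $\|f_{\nu_0}-\id\|_1\le\eps_0$, then Model B has a solution on $[0,T]$ starting from $\nu_0$. Every such solution satisfies
\[
\|f_t-X_t\|_1+\|p^N_t-p_t\|_{L^2}\le C\|f_{\nu_0}-\id\|_1,\qquad 0\le t\le T.
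\]
\item[(ii)] If $N=n^d$, the initial biases form a uniform grid, and all initial weights equal $\bar a$, then $\|f_{\nu_0}-\id\|_1\le CN^{-(m-2)/d}$.
\item[(iii)] For every $N$, $t$ and $\nu\in\cM$, we have $\|f_\nu-X_t\|_1\ge cN^{-(m-2)/d}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $s=m-2$. By \eqref{eq:sigmaB}, $\|K\eta\|_1\le C\|\eta\|_{H^{-s}}$, and the two sides are comparable when $\eta$ has mean zero. So $e=f_\nu-X_t$ satisfies $\|e\|_1\asymp\|\nu-\mu_t\|_{H^{-s}}$.

\emph{Step 1: coercivity.} The total variation of $\nu-\mu_t$ is at most $2\bar a$. Splitting the Fourier series at any frequency $M\ge1$ gives
\[
\|e\|_{C^1}\le CM^{d/2}\|e\|_1+CM^{d+2-m}.
\]
Thus $\|e\|_{C^1}$ is small when $\|e\|_1$ is small. Write $e=\nabla\chi$. By \eqref{eq:L}, $\chi\mapsto L_t\nabla\chi$ is a uniformly elliptic operator of second order. The $H^2$ estimate gives $\|e\|_1\le C(\|L_te\|+\|e\|)$. By Lemma \ref{lem:rel}, there are $\delta_1,C_2>0$ such that $\|e\|_1\le\delta_1$ implies $\|e\|_{C^1}\le\delta_0$ and
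\[
Z:=H_t(e)+C_2\|e\|^2\asymp\|e\|_1^2.
\]
We work in this range.

\emph{Step 2: reweighting.} Choose $\varphi=\dot\mu/\mu$ and $\xi=0$. Since $\int\varphi\mu=\int\dot\mu=0$,
\[
h=w-\dot X=K\big(\varphi(\nu-\mu)\big)-\bar a^{-1}\Big(\int\varphi\,d(\nu-\mu)\Big)K\nu.
\]
Smooth functions are multipliers on $H^{-s}$, and $\|K\nu\|_1\le C$. Hence $\|h\|_1\le C\|e\|_1$, and \eqref{eq:R} gives $|R(e,h)|\le CZ$.

\emph{Step 3: the change of metric.} For every $\zeta$, both $\ip{\dot X}{\nabla\zeta\circ X}$ and $\ip{Y}{\nabla\zeta\circ X}$ equal $\frac d{dt}\int\zeta p_t$. So the smooth field $Y^\perp=\dot X-Y$ is orthogonal to the range of $P_X$. Put
\[
Y'=-Df^{-\mathsf T}\nabla(\Psi\circ X),\qquad Y''=Df\,DX^{-1}Y^\perp.
\]
Then $Y'$ lies in the range of $P_f$, and $Y''$ is orthogonal to that range. Since $Y=-DX^{-\mathsf T}\nabla(\Psi\circ X)$, we have $|Y-Y'|+|Y^\perp-Y''|\le C|De|$. Therefore
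\[
\|Y-P_f\dot X\|=\|(I-P_f)(Y-Y')-P_f(Y^\perp-Y'')\|\le C\|e\|_1,
\]
and so $\|Y-P_fw\|\le C\|e\|_1$.

\emph{Step 4: conclusion.} The field $u=\dot f-w$ is a gradient. By \eqref{eq:coer}, the integrand in \eqref{eq:comp} is at most $-c\|u\|^2+CZ$. Also $\frac d{dt}\|e\|^2\le2\|e\|(\|u\|+\|h\|)$. Young's inequality gives $Z(t)\le Z(0)+C\int_0^tZ$, and hence $\|e_t\|_1\le C\|e_0\|_1$. For small $\eps_0$, continuity shows that $\|e_t\|_1$ never reaches $\delta_1$. Existence follows from Proposition \ref{prop:exist}, and the density bound from \eqref{eq:dens}. This proves (i).

For (ii), $\|\nu_0-\bar a\|_{H^{-s}}^2\le C\sum_{k\in n\Z^d\setminus\{0\}}|k|^{-2s}\le Cn^{-2s}$.

For (iii), divide $\T$ into $n^d$ equal cubes, where $n=\lceil(2N)^{1/d}\rceil$. At least half of them have no atom of $\nu$ in their interior. Let $\chi$ be the sum of rescaled copies of a fixed nonnegative bump, one inside each such cube. Then $\int\chi\,d(\mu_t-\nu)\ge c$ and $\|\chi\|_{H^s}\le Cn^s$. So $\|\nu-\mu_t\|_{H^{-s}}\ge cn^{-s}$.
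\end{proof}

\section{Examples}\label{sec5}
\subsection{Equations}
The conditions on $U,V,W$ in Assumption \ref{as:pde} hold in the following cases.
\begin{itemize}
\item Fokker--Planck equations: $U=p\log p$, with $V$ smooth and not necessarily convex.
\item Porous medium equations: $U=p^q/(q-1)$ with $q>1$.
\item Keller--Segel equations: $U=p\log p$, with $W$ a multiple of the Green function of $\T$. For $d=1$ one may also take a multiple of $\log|2\sin(x/2)|$, the periodic form of the kernel in \cite{ZZLOL}.
\end{itemize}
For smooth positive $p_0$, the first two cases allow any $T$. In the third, $T$ is any time before blow-up. We next verify the regularity required in Assumption \ref{as:A}, using the parameter trick of \cite{Ang}.

\begin{proposition}[Analytic data]\label{prop:analytic}
In addition to Assumption \ref{as:pde}, let $U$, $V$ and $p_0$ be real analytic. Then the flow of $v$ satisfies $X-\id\in C^1([0,T];A_{2r})$ for all sufficiently small $r>0$.
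\end{proposition}
\begin{proof}
Consider the map
\[
(q,y)\mapsto\Big(\partial_tq-\dv\big(q\nabla(U'(q)+V(\cdot+y)+W*q)\big),\ q|_{t=0}-p_0(\cdot+y)\Big).
\]
It is analytic from a neighborhood of $(p,0)$ in $C^{1+\delta/2,2+\delta}([0,T]\times\T)\times\R^d$ to $C^{\delta/2,\delta}\times C^{2+\delta}$, where $0<\delta<1$. Its derivative in $q$ is invertible by Schauder theory. Indeed, the local principal part is $\partial_t-pU''(p)\Delta$. The kernel $W$ is the sum of a smooth kernel, which gives terms of lower order, and a kernel of arbitrarily small $L^1$ norm.

The translates $q=p(\cdot,\cdot+y)$ are zeros of this map and depend continuously on $y$. By the analytic implicit function theorem, they depend analytically on $y$. So $v$ extends to a bounded function on a complex strip, holomorphic in $x$ and continuous in $t$. On a narrower strip, $|\operatorname{Im}v|\le C|\operatorname{Im}x|$. Solving $\dot X=v(t,X)$ from complex initial points now extends $X-\id$ and $\dot X$ in the same way to a still narrower strip. Their Fourier coefficients thus decay exponentially, uniformly in $t$. Continuity in $A_{2r}$ follows by dominated convergence.
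\end{proof}

\subsection{Activations}
\begin{example}[Stable kernel]\label{ex:stable}
Let $\hat\sigma(k)=e^{-|k|^\alpha}$ with $2/3<\alpha<1$. Since $|k|^\alpha\le|k+l|^\alpha+|l|^\alpha$, condition \eqref{eq:sigma} holds for every $r>0$. This one activation therefore works for all analytic data.
\end{example}
\begin{example}[Poisson kernel and sigmoid derivative]
Let $\hat\sigma(k)=e^{-r|k|}$, or let $\hat\sigma(k)=\prod_jrk_j/\sinh(rk_j)$. The second is a product of periodized derivatives of a sigmoid. Both satisfy \eqref{eq:sigma} with $\alpha=1$. They apply to analytic data once the width $r$ is small enough.
\end{example}
\begin{example}[Finite smoothness]
The Mat\'ern kernel $\hat\sigma(k)=(1+\sum_jk_j^2)^{-m/2}$ satisfies \eqref{eq:sigmaB} for $m>d+4$.
\end{example}

\subsection{Initializations}
\begin{corollary}[Rates in the width]\label{cor:rates}
Under Assumptions \ref{as:pde} and \ref{as:A}, start Model A with all weights equal to $\bar a\in2\pi\Z$, $\bar a\ge a_*$. Let $\mathcal E_N$ be the supremum of the left side of \eqref{eq:main} over $[0,T]$ and over all solutions.
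\begin{enumerate}
\item[(i)] Let $N=n^d$ and $\bar a\le2\pi N$, and let the biases of each component form a uniform grid. For large $N$, solutions exist on $[0,T]$ and
\[
\mathcal E_N\le\exp\big(-c_0N^{\alpha/d}+CN^{2/(3d)}\big).
\]
\item[(ii)] Fix $\bar a$ and $\delta\in(0,1)$, and let the biases be independent and uniform on $\T$. For large $N$, with probability at least $1-\delta$, solutions exist on $[0,T]$ and $\mathcal E_N\le N^{-1/2+o(1)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $\lambda^j$ be the empirical measure of the biases of component $j$. Then $e_0^j=\bar a\,\sigma*(\lambda^j-1)$. On a grid,
\[
\|e_0\|^2\le C\bar a^2\sum_{k\in n\Z^d\setminus\{0\}}|\hat\sigma(k)|^2\le C\bar a^2e^{-2c_0n^\alpha}.
\]
Apply Theorem \ref{thm:main} with $\eps=CNe^{-c_0n^\alpha}$. For random biases, $\mathbb E\|e_0\|^2\le C\bar a^2/N$. Use Markov's inequality and take $\eps=C\bar a(\delta N)^{-1/2}$.
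\end{proof}

With Example \ref{ex:stable} and $\bar a=2\pi N$, the scheme in (i) uses no knowledge of the solution. The power $N^{\alpha/d}$ cannot be improved for the lifted map.

\begin{proposition}[Lower bound]
Under the same assumptions, suppose also that $|\hat\sigma(k)|\ge ce^{-C|k|^\alpha}$, as in the first two examples above. Then every network of Model A with $N$ neurons per component, with weights of any sign, satisfies $\|f-X_t^{\bar a}\|\ge c\exp(-CN^{\alpha/d})$ for $\bar a\ge a_*$.
\end{proposition}
\begin{proof}
Fix a component and let $n=\lfloor N^{1/d}\rfloor$, so that $(n+1)^d>N$. There is a trigonometric polynomial $q$ with frequencies in $\{0,\dots,n\}^d$ that vanishes at all biases and has $\int|q|^2=1$. The Fourier coefficients of $|q|^2$ are bounded by one. With $\eta=\mu_t-\nu$, \eqref{eq:mu} gives
\[
\frac12\le\int|q|^2d\eta\le\sum_{k\in\{-n,\dots,n\}^d}|\hat\eta(k)|\le C(2n+1)^{d/2}e^{Cn^\alpha}\|\sigma*\eta\|.\qedhere
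\]
\end{proof}

\section{Discussion}
For the networks studied here, an accurate initialization is enough for the neural projected scheme to remain accurate. Closeness to a map with a positive density of neurons already forces the tangent space to approximate the exact velocity. The argument never estimates the motion of the biases, and so it is unaffected by collisions and by the singularities of $G$.

The results have limits. They concern periodic problems, positive solutions and exact integrals, and they do not cover forward Euler steps. The exponent $1/2$ for random biases does not depend on $d$, but the constants do. We have not shown that trained biases are more accurate than frozen ones. Two extensions seem to need new ideas. One is activations of finite smoothness for the mapping metric in dimension $d\ge2$, where the loss of a derivative is no longer logarithmic. The other is ridge networks on bounded domains, where a network need not determine its measure of neurons.

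\end{document}
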